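# On the Limits of Tuning Iteration Times in Differentially Private Federated Learning with Many Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fu et al. proposed to reduce the damage of Differential Privacy (DP) noise in Federated Learning (FL) by tuning the number of local iterations (LIs) of FedAvg. We determine, up to logarithmic factors, how much such tuning can achieve in the worst case. Clients run gradient descent with stable step sizes on smooth, convex, $G$-Lipschitz losses with a ridge term of strength $\mu$. They add Laplace or Gaussian noise of aggregate level $\sigma$. The server is arbitrary: it may be randomized, read every upload separately, and give every client its own starting point, step sizes and number of LIs. We assume that the number of clients $N$, the condition number and the ratio $p/N$ of dimension to clients exceed a fixed polynomial in $G/\sigma$ and the number $T_g$ of global iterations. Then the minimax squared error is $\tilde\Theta((G^2+\sigma^2)/(\mu^2T_g))$ whenever $\sigma^2\le G^2T_g$, and one LI attains it. Proximal LIs, in contrast, improve the first term to $\tilde O(G^2/(\mu^2T_g^2))$. In the same regime, with full participation and an evenly split budget, we obtain the best error that any tuning can reach under the Laplace mechanism.

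**Index Terms:** Federated Learning, Differential Privacy, Local Iterations, Lower Bound.

## I. Introduction

In Federated Learning, clients train a common model without handing over their data. In each global iteration (GI) of FedAvg [2], a client receives a model, runs $E$ local iterations of gradient descent and uploads the result. Since uploads can leak data, clients perturb them to obtain Differential Privacy [3].

This protection makes GIs expensive. Under a fixed privacy budget, the noise variance grows as $T_g^z$ with the number of GIs, where $z=2$ for the Laplace mechanism and $z=1$ for the Gaussian mechanism. Fu et al. [1] therefore suggested trading GIs for LIs. For strongly convex losses with bounded gradients, they bounded the squared error after $T=ET_g$ iterations by
$$O(E^2/T)+O(E^{1-z}T^{z-1}),$$
and recommended $E\asymp T^{z/(z+1)}$.

An upper bound does not tell us how much a better analysis or a better server could gain, and there is reason to hope for a lot. Many small gradient steps resemble a proximal step. With proximal steps, server momentum reduces the optimization error from $1/T_g$ to about $1/T_g^2$, whatever the condition number. The known lower bounds for general distributed algorithms allow this speed-up.

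We show that the LIs of FedAvg cannot deliver it when there are many clients. Our contributions are as follows.

- We prove a lower bound of $\tilde\Omega(G^2/(\mu^2T_g))$ against every randomized server, with unlimited LIs and fully personalized instructions (Theorem 1). The number of clients, the condition number and $p/N$ must be polynomially large. One LI matches the bound (Theorem 2).
- We construct a convex function whose gradient flow exposes only one new direction of the solution, however long it runs (Lemma 1). It uses auxiliary coordinates that differ between clients, and the DP noise prevents the server from locating them.
- In this regime, with full participation and an evenly split budget, we find the optimal iteration times and error for every $z\in[1,2]$, up to logarithms (Corollary 1). For $z>1$ this error is polynomially larger than what proximal LIs achieve.

Sec. II reviews earlier work. Secs. III and IV give the setting and the class of algorithms. Sec. V presents the results, and Sec. VI concludes. The longer proofs are in the appendices.

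## II. Related Work

### A. Federated Learning

Existing lower bounds are mainly of two kinds. Those of [4], [5] concern FedAvg with a prescribed aggregation rule. Those of [5]–[7] that cover general algorithms also allow richer local computation. For Lipschitz strongly convex losses, the general bound is of order $1/T_g^2$ [6], and proximal methods nearly attain it. We fix the client routine, leave the server free, and obtain $1/T_g$.

Charles and Rush [8] showed that server acceleration applies when the local update is a gradient field, and that it need not be one. Khaled et al. [9] analyzed server acceleration for identically distributed clients. Our result shows that the failure noticed in [8] can defeat every server.

### B. Differential Privacy

Menart and Nikolov [10] proved oracle lower bounds for optimizers that receive private summaries of gradients. The gradients in one summary must be chosen non-adaptively, which excludes LIs. Lin et al. [11] give an upper bound for gradient descent with Laplace noise that falls short of the optimal rate of a trusted curator.

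### C. Applying DP in FL

Gao et al. [12] obtain optimal risk under approximate DP without a trusted server. For nonsmooth losses they save GIs by combining Moreau smoothing with the accelerated method of [13]. Theorem 3 applies this known idea and is included only for comparison.

Our proof also borrows several classical tools. The global objective is the function of Nemirovski and Yudin [14], hidden by random vectors as in [15]. Defining a convex function through prescribed supporting planes goes back to Rockafellar [16]. The tree factorization of a triangular matrix is familiar from private counting [17]. Correcting a defect by rapidly rotating coordinates is inspired by Nash's embedding construction [18].

## III. Preliminaries

Norms are Euclidean. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

### A. Loss Functions

There are $N$ equally weighted clients. The goal is to find the minimizer $\theta^*\in\mathbb R^p$ of $f=\frac1N\sum_l f_l$.

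**Assumption 1.** $f_l(\theta)=h_l(\theta)+\frac\mu2\|\theta\|^2$, where $h_l$ is convex, $G$-Lipschitz and $\lambda$-smooth, and $\lambda\ge2\mu$.

The ball $\mathcal B$ of radius $G/\mu$ about the origin contains $\theta^*$, and $\|\nabla f_l\|\le2G$ on it. Hence the smoothness, strong convexity and bounded gradient assumptions of [1] hold on $\mathcal B$.

### B. Private Local Iterations

Given a starting point $\theta_0$ and step sizes $\eta_0,\dots,\eta_{E-1}\in(0,2/\lambda]$, client $l$ computes
$$\theta_{k+1}=\theta_k-\eta_k\nabla f_l(\theta_k)$$
and uploads $\theta_E+\tau\mathbf n$, where $\tau\ge\sum_k\eta_k$.

The coordinates of $\mathbf n$ are independent centered Laplace or Gaussian variables with variance $N\sigma^2/p$. They are drawn afresh for each upload. Thus the average of $N$ such vectors has mean squared norm $\sigma^2$.

## IV. Tuned DP-FedAvg

### A. Algorithm Framework

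**Definition 1.** A *tuned scheme* has $T_g$ GIs. At the start of each GI, the server chooses $\theta_0$, $E$, $(\eta_k)$ and $\tau$ separately for every client. It then receives all $N$ uploads. Its choices, and its final output $\hat\theta$, are arbitrary randomized functions of the uploads received so far.

This includes server momentum, adaptive server optimizers and personalized models. It does not include changes to the client routine, such as proximal terms or control variates.

**Definition 2.** $Y^*(T_g,\sigma)$ is the infimum over tuned schemes of the supremum, over losses satisfying Assumption 1, of $\mathbb E\|\hat\theta-\theta^*\|^2$.

Unrolling the LIs gives
$$\theta_E=\theta_0\prod_k(1-\mu\eta_k)-\tau R,\tag{1}$$
where $R$ is a convex combination of $0$ and the gradients $\nabla h_l(\theta_k)$. We call $R$ the *reply*. Receiving an upload is equivalent to observing $R-\mathbf n$.

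### B. DP Mechanisms

Algorithm 1 of [1] with full participation is a tuned scheme with $\tau=E\max_k\eta_k$. Its budget is split evenly over the GIs, which gives
$$\sigma^2=s^2T_g^z.\tag{2}$$
Let $\xi_1$ and $\xi_2$ be the $L_1$ and $L_2$ sensitivity parameters of the gradient.

- The Laplace mechanism has $z=2$ and $s^2=2p\xi_1^2/(N\epsilon^2)$.
- The Gaussian mechanism has $z=1$ and $s^2\asymp p\xi_2^2\log(1/\delta_{\rm DP})/(N\epsilon^2)$.

## V. Convergence Limits of Tuned DP-FedAvg

### A. Definitions

Let $K\ge2$ be a power of two and let $M\ge\max\{2,\log_2K\}$ be an integer. Put
$$\gamma=\frac1{64K^2},\qquad\delta=2^{-M}.$$
We write a point of $\mathbb R^q$ as $(x,y)$, with *main* part $x\in\mathbb R^K$ and *auxiliary* part $y$.

For $1\le n\le K$, call $x$ *$n$-blind* if $|x_i|\le\gamma/3$ for all $i\ge n$. Let $\mathbf e_n\in\mathbb R^q$ equal $\gamma/6$ in the main coordinates $n+1,\dots,K$ and $0$ elsewhere.

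### B. Minimax Error

The lower bound rests on two lemmas, both stated for $\mu=1$.

**Lemma 1 (A flow that exposes one coordinate).** There are $q\le CKM^3$, $1\le G_0\le M^C$ and a convex $G_0$-Lipschitz function $\Psi$ on $\mathbb R^q$ with the following properties.

1. $\Psi$ is nondecreasing in each main coordinate, and $\Psi(x,0)=\max\{-1,\max_i(x_i-\gamma i)\}$.
2. For every $n$-blind $x$ with $\|x\|\le13G_0$, there is a continuous, piecewise smooth curve $\vartheta:[0,\infty)\to\mathbb R^q$ with $\|\vartheta(0)-(x,0)\|\le14G_0\delta$, along which
$$-\vartheta'-\vartheta\in\partial\Psi(\vartheta),\qquad\Psi(\vartheta+\mathbf e_n)=\Psi(\vartheta).$$

The flow of $\max_i(x_i-\gamma i)$ alone would lower coordinate $n$ and then reach many later coordinates. In $\Psi$, rotating auxiliary coordinates keep those later pieces inactive.

For a $p\times q$ matrix $A$ with orthonormal columns, define
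$$\Phi_A(\theta)=\max\{\Psi(A^\top\theta),\;3G_0(\|\theta\|-8G_0)\},\qquad h_A(\theta)=\min_{\theta'}\Big\{\Phi_A(\theta')+\tfrac\lambda2\|\theta-\theta'\|^2\Big\}.$$
The Moreau envelope $h_A$ is convex, $3G_0$-Lipschitz and $\lambda$-smooth. Let $\theta^\circ$ denote the projection of $\theta$ onto the ball of radius $13G_0$.

**Lemma 2 (LIs expose one coordinate).** Let $\lambda\ge\delta^{-2}$ and $h_l=h_A$. Suppose that $A^\top\theta_0^\circ=(x,y)$, where $x$ is $n$-blind and $\|y\|\le\delta$. Then, for every $E$ and all admissible step sizes, the reply is within distance $CG_0^2\delta/\gamma$ of the convex set
$$\Big\{a\tfrac{\theta_0}{\|\theta_0\|}+Ar:\ 0\le a\le3G_0,\ \|r\|\le G_0,\ r_{n+1}=\dots=r_K=0\Big\}.\tag{3}$$
If $\theta_0=0$, the first summand is omitted.

Lemma 1 is proved in Appendices A and B, and Lemma 2 in Appendix C.

**Theorem 1 (Lower bound).** There is an absolute constant $C$ with the following property. Let $\sigma>0$ and $H=2+T_g+G/\sigma$. If $N$ is even and
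$$N\ge H^C,\qquad p\ge NH^C,\qquad\lambda/\mu\ge H^C,$$
then
$$Y^*(T_g,\sigma)\ge\frac{G^2}{C\mu^2\,T_g\log^CH}.$$

The proof is in Appendix D.

**Theorem 2 (Noise term and one LI).** For all parameters,
$$\frac1{4\mu^2}\min\Big\{G^2,\frac{\sigma^2}{16T_g}\Big\}\le Y^*(T_g,\sigma)\le\frac{4G^2+\sigma^2}{\mu^2T_g}.$$
The upper bound is attained with $E=1$ and a common starting point.

Under the conditions of Theorem 1 and for $\sigma^2\le G^2T_g$, we conclude that
$$Y^*(T_g,\sigma)=\tilde\Theta\Big(\frac{G^2+\sigma^2}{\mu^2T_g}\Big).$$

For comparison, let a *proximal client* upload
$$\arg\min_\theta\Big\{f_l(\theta)+\tfrac1{2\tau}\|\theta-\theta_0\|^2\Big\}+\tau\mathbf n.$$
This minimizer is the limit of LIs on the penalized loss. By strong convexity, its $L_2$ sensitivity is at most $\tau$ times that of the gradient, so we give it the same noise.

**Theorem 3 (Proximal LIs).** With proximal clients, there is a server that achieves
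$$\mathbb E\|\hat\theta-\theta^*\|^2\le\frac C{\mu^2}\Big(\frac{G^2\log^2(2T_g)}{T_g^2}+\frac{\sigma^2}{T_g}\Big).$$

Theorems 2 and 3 use standard arguments, given in Appendix E.

### C. Optimal Iteration Times

**Corollary 1.** Assume (2) with $1\le z\le2$ and $0<s\le G/2$. Let $N$ be even, and let $N$, $p/N$ and $\lambda/\mu$ be at least $(G/s)^C$. Then, up to powers of $\log(G/s)$,
$$\inf_{T_g}Y^*(T_g,sT_g^{z/2})=\tilde\Theta\big(G^{2-2/z}s^{2/z}/\mu^2\big).$$
This order is attained with $E=1$ and $T_g=\lceil(G/s)^{2/z}\rceil$. Proximal clients achieve $\tilde O(G^{2-4/(z+1)}s^{4/(z+1)}/\mu^2)$.

*Proof.* Put $T_*=(G/s)^{2/z}$. If $T_g\le T_*$, then $H\le(G/s)^3$, and Theorem 1 gives $\tilde\Omega(G^2/(\mu^2T_*))$. If $T_g\ge T_*$, then $\sigma^2/T_g\ge G^2/T_*$, and Theorem 2 gives the same order. For the upper bounds, take $T_g=\lceil T_*\rceil$ in Theorem 2 and $T_g=\lceil(G/s)^{2/(z+1)}\rceil$ in Theorem 3. ∎

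### D. Case Study

We keep the conditions of Corollary 1 and omit logarithms.

| Mechanism | Client routine | $\mu^2\times$ error | GIs used |
|---|---|---|---|
| Laplace | FedAvg LIs, best server | $\Theta(Gs)$ | $G/s$ |
| Laplace | Proximal | $O(G^{2/3}s^{4/3})$ | $(G/s)^{2/3}$ |
| Gaussian | FedAvg LIs, best server | $\Theta(s^2)$ | $(G/s)^2$, and this is necessary |
| Gaussian | Proximal | $O(s^2)$ | $G/s$ |

For the Laplace mechanism, the rule $E=T^{2/3}$ of [1] gives $T_g=T^{1/3}$. By Theorem 2, its worst-case error is at least $c\min\{G^2,s^2T^{1/3}\}/\mu^2$. The growth predicted in [1] is therefore real for that rule, at least until the error reaches the trivial level $G^2/\mu^2$. Keeping $T_g\approx G/s$ removes the growth, and no further tuning gains more than logarithmic factors.

**Remark.** The server may ignore uploads and may enlarge $\tau$. Theorem 1 thus also covers partial participation and uneven budgets, with $\sigma$ set by the least noisy upload. Corollary 1 does not, because those choices change (2).

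## VI. Conclusion

With many clients, high dimension and a large condition number, the LIs of DP-FedAvg are worth no more than one gradient in the worst case, up to logarithms. No randomization, personalization or post-processing by the server changes this, whereas a proximal term on the client does.

The bound does not rule out gains on well-conditioned or nearly identical losses. Our proof also needs each individual upload to be noisy, although their average may be very accurate. We leave open whether a personalizing server can accelerate a few nearly noiseless clients. We have not optimized the exponents $C$.

## Appendix A: Two Auxiliary Lemmas

In Appendices A and B, $t\in[\delta,1]$ is a continuous time and a dot denotes $d/dt$. The letter $P$ denotes a quantity bounded by $M^C$. Let $\mathcal S$ be the probability simplex in $\mathbb R^K$, and let $\iota=(1,\dots,K)$.

### A. Weights on a Tree

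Place $1,\dots,K$ in order at the leaves of a complete binary tree, with leaves at height $0$. For $i<j$, let $L_{ij}$ be the height of the lowest common ancestor of $i$ and $j$. For $i\ge j$, let $L_{ij}=0$. For $u\in\mathbb R^K$, let $\Pi u$ list the sums of $u$ over the leaves below each non-root node.

**Lemma 3.**

1. $\|u\|\le\|\Pi u\|$, and $\|\Pi w\|\le\sqrt M$ for $w\in\mathcal S$. Also, $L=\Pi^\top B\Pi$ for some $B$ with $\|B\|\le M$.
2. If $\sum_iu_i=0$, then $\langle u,Lu\rangle=-\frac12\|\Pi u\|^2$.
3. For each $\nu\in\mathbb R^K$ and $\rho>0$, there is $w\in\mathcal S$ with $\nu_i+\rho(Lw)_i\le\max\nu$ for all $i$, and with equality on the support of $w$. The last index of this support maximizes $\nu$.

*Proof.* (1) The leaves are among the non-root nodes. Each level contributes at most $1$ to $\|\Pi w\|^2$. Let $B$ move the entry of each right child to its left sibling, multiplied by the height of their parent, and put zero at right children.

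(2) The entry $(L+L^\top)_{ij}$ counts the levels at which $i$ and $j$ have different ancestors. Hence $2\langle u,Lu\rangle=(\log_2K)(\sum_iu_i)^2-\|\Pi u\|^2$.

(3) Kakutani's theorem gives $w\in\mathcal S$ supported on the maximizers of $\nu+\rho Lw$. If $j$ is the last index of the support, then $(Lw)_j=0$, so the maximum equals $\nu_j$. Since $Lw\ge0$, the maximum is also at least $\max\nu$. ∎

### B. Compensation by Rotating Coordinates

For $m=0,\dots,M$, put $\rho_m=2^{-m}$ and $a_m(t)=\min\{1,\rho_m/t\}$. Let $\chi_m(t)$ be proportional to $t\rho_m/(t^2+\rho_m^2)$, normalized so that $\sum_m\chi_m=1$. Put $X_m(t)=\int_\delta^t\chi_m$.

The normalizing sum lies in $[2/5,4]$. Direct calculation then gives, for $i\le3$,
$$\chi_m\le Ca_m,\qquad ct\,a_m^2\le\rho_m\chi_m\le Ct\,a_m^2,\qquad X_m\le CMt\,a_m,\qquad|\chi_m^{(i)}|\le Ct^{-i}\chi_m.\tag{4}$$

For tuples $W=(w_m)$ and $W'=(w'_m)$ in $\mathcal S^{M+1}$, and a parameter $\Lambda>0$, define
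$$J_0(W',t';W,t)=-\sum_m\chi_m(t')\Big\langle w'_m,\ \Lambda\rho_mLw_m+\sum_nX_n(t)w_n+t\gamma\iota\Big\rangle.$$

**Lemma 4.** There are $\Lambda\le P$, a map $Y(W,t)$ into a Euclidean space of dimension at most $CKM^3$, and a function $\psi(t)$ with the following properties. Both $Y$ and $\psi$ are smooth in $t$, with $\|Y\|\le Pt$, $\|\dot Y\|\le P$ and $|\psi|\le P$. The function
$$J_1(W',t';W,t)=J_0(W',t';W,t)-\langle\dot Y(W',t'),Y(W,t)\rangle$$
satisfies
$$J_1(W',t';W,t)-J_1(W,t;W,t)\le(1+t)\int_t^{t'}\frac{\psi(u)}{1+u}\,du+P\frac{(t'-t)^2}{\max\{t,t'\}}.\tag{5}$$

*Proof.* Write $\Delta$ for the value at $W'$ minus the value at $W$, and $\partial$ for differentiation in $t'$. Put
$$d_t^2=\sum_ma_m(t)^2\|\Pi\Delta w_m\|^2.$$

**Step 1: decomposition.** We have $J_0=-\sum_j\kappa_j(t',t)\langle U_j(W'),V_j(W)\rangle$, with $O(M^2)$ terms of three types.

| Index pair $(m,n)$ | $\kappa_j$ | $U_j$ | $V_j$ |
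|---|---|---|---|
| $(m,m)$ | $\Lambda M^2\rho_m\chi_m(t')$ | $\Pi w_m/M^{1/2}$ | $B\Pi w_m/M^{3/2}$ |
| $(m,n)$ | $\chi_m(t')X_n(t)$ | $w_m$ | $w_n$ |
| $(m,0)$ | $\chi_m(t')\,t$ | $w_m$ | $\gamma\iota$ |

In each case $\|U_j\|,\|V_j\|\le1$, $\|\Delta U_j\|\le\|\Pi\Delta w_m\|$ and $\|\Delta V_j\|\le\|\Pi\Delta w_n\|$. For $t/2\le t'\le2t$, (4) bounds each partial derivative of $\kappa_j$ of order $0\le i\le3$ by $Pt^{1-i}a_m(t)a_n(t)$.

Fix a smooth $\varphi\ge0$, supported in $[1/2,2]$, with $\sum_{k\in\mathbb Z}\varphi(2^kt)=1$. On $[\delta,1]$ only $k=0,\dots,M$ contribute. For each pair $(j,k)$, put
$$U=a_m(\rho_k)U_j,\qquad V=a_n(\rho_k)V_j,\qquad\varrho=\langle U,V\rangle,$$
$$\alpha(t)=\frac{\varphi(t/\rho_k)\,\kappa_j(t,t)}{a_m(\rho_k)a_n(\rho_k)},\qquad\beta(t)=\frac{\varphi(t/\rho_k)\,\partial\kappa_j(t,t)}{a_m(\rho_k)a_n(\rho_k)}.$$
Then $|\alpha^{(i)}|\le P\rho_k^{1-i}$ and $|\beta^{(i)}|\le P\rho_k^{-i}$ for $i\le2$.

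**Step 2: definition of $Y$.** The vector $Y$ has one complex block for each $(j,k)$, and we use the real part of the Hermitian inner product. Set
$$\zeta_1=\Big(U+\mathrm iV,\ 1-\mathrm i\varrho,\ \sqrt{4-\|U\|^2-\|V\|^2-\varrho^2}\Big),\qquad\zeta_2=\sqrt{2+\varrho},\qquad\zeta_3=\sqrt{2-\varrho}.$$
Thus $\|\zeta_1\|^2=5$, and $\zeta=(\zeta_1,\zeta_2,\zeta_3)$ has $\|\zeta\|^2=9$. All radicands are at least $1$, so $\|\Delta\zeta\|\le Cd_t$ for $t\in[\rho_k/4,4\rho_k]$.

Fix a smooth $r_0$ that is supported in $[1/4,4]$ and equals $1$ on $[1/2,2]$. Put $r(t)=\rho_kr_0(t/\rho_k)$ and $\bar\beta=1+\sup|\beta|$. The block is
$$r\,\big(e^{\mathrm i\phi_1}\zeta_1,\ e^{\mathrm i\phi_2}\zeta_2,\ e^{\mathrm i\phi_3}\zeta_3\big),$$
where the phases depend only on $t$ and satisfy
$$\dot\phi_1=-\frac{\alpha}{2\rho_k^2},\qquad\dot\phi_2=\frac{\sqrt{\bar\beta+\beta}}{\rho_k},\qquad\dot\phi_3=\frac{\sqrt{\bar\beta}}{\rho_k}.$$
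Note that $r=\rho_k$ wherever $\alpha$ or $\beta$ is nonzero. The bounds of Step 1 give
$$\|Y^{(i)}\|\le Pt^{1-i},\qquad\|\Delta Y^{(i)}\|\le Pt^{1-i}d_t\qquad(0\le i\le3).\tag{6}$$

**Step 3: equal times.** Write $\zeta_1'=\zeta_1(W')$, and similarly for the other features. Then
$$\operatorname{Im}(\zeta_1'^{\,*}\zeta_1)=\langle U',V\rangle-\langle V',U\rangle+\varrho'-\varrho=2\langle\Delta U,V\rangle+\langle\Delta U,\Delta V\rangle.$$
Since $\|\zeta\|$ is constant and $\zeta_2,\zeta_3$ are real, the block contributes to $-\langle\Delta\dot Y,Y\rangle$ exactly
$$\tfrac12r\dot r\|\Delta\zeta\|^2+\alpha\langle\Delta U,V\rangle+\tfrac12\alpha\langle\Delta U,\Delta V\rangle.$$
Summed over $(j,k)$, the middle terms cancel the change in $J_0$. Therefore
$$J_1(W',t;W,t)-J_1(W,t;W,t)=\tfrac12\sum_j\kappa_j(t,t)\langle\Delta U_j,\Delta V_j\rangle+\tfrac12\sum_{j,k}r\dot r\|\Delta\zeta\|^2.$$
We bound the parts separately.

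- By Lemma 3(2) and (4), the first type contributes $-\frac\Lambda4\sum_m\rho_m\chi_m\|\Pi\Delta w_m\|^2\le-c\Lambda td_t^2$.
- The second type contributes at most $CMt(\sum_ma_m\|\Delta w_m\|)^2\le CM^2td_t^2$.
- The third type contributes zero.
- The last sum has $O(M^2)$ nonzero terms, each at most $Ctd_t^2$.

These constants do not depend on $\Lambda$. Taking $\Lambda$ to be a sufficiently large multiple of $M^2$ gives
$$J_1(W',t;W,t)-J_1(W,t;W,t)\le-td_t^2.\tag{7}$$

**Step 4: different times.** A block contributes $\sum_{i=1}^3(r^2\dot\phi_i^2-r\ddot r)\|\zeta_i\|^2$ to $-\langle\ddot Y,Y\rangle$. This equals $\beta\varrho$ plus a function of $t$ alone. Summed over $(j,k)$, the terms $\beta\varrho$ cancel $\partial J_0(W,t;W,t)$. Hence
$$\psi(t):=\partial J_1(W,t;W,t)$$
does not depend on $W$.

Step 1 and (6) give $|\psi|\le P$ and $|\dot\psi|\le P/t$. For $t/2\le t'\le2t$, they also give
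$$|\partial J_1(W',t';W,t)-\partial J_1(W,t';W,t)|\le Pd_t,\qquad|\partial^2J_1|\le P/t.$$
In this range, by (7), the left side of (5) is at most
$$-td_t^2+Pd_t|t'-t|+\psi(t)(t'-t)+P(t'-t)^2/t.$$
The first two terms sum to at most $P^2(t'-t)^2/(4t)$. The third differs from the integral term of (5) by at most $P(t'-t)^2/t$. This proves (5) in this range.

Outside it, $|t'-t|\ge\frac12\max\{t,t'\}$. Both values of $J_1$, and the integral term, are at most $P\max\{t,t'\}$ in absolute value. So (5) holds there too. ∎

## Appendix B: Proof of Lemma 1

**Step 1: a clock coordinate.** Fix $P$ from Lemma 4. Put
$$D=P+M+7,\qquad G_0=D(M+7)\le D^2,$$
$$S(t)=Dt(6-\ln t),\qquad o(t)=\int_\delta^t\frac{\psi(u)+DS(u)/u}{1+u}\,du.$$
The integrand is positive, so $o(t)\ge o(\delta)=0$. Define
$$J(W',t';W,t)=J_1(W',t';W,t)-\dot S(t')S(t)-(1+t)o(t').$$
The function $\tilde S(t)=S(t)/(1+t)$ has derivative $D(5-\ln t-t)/(1+t)^2\ge D$. Using (5) and $\ddot S=-D/t$, we obtain
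$$\begin{aligned}J(W',t';W,t)-J(W,t;W,t)&\le\frac{P(t'-t)^2}{\max\{t,t'\}}+(1+t)\int_t^{t'}\frac Du\big(\tilde S(t)-\tilde S(u)\big)du\\&\le\Big(P-\frac{D^2}2\Big)\frac{(t'-t)^2}{\max\{t,t'\}}\le0.\end{aligned}\tag{8}$$

**Step 2: the function.** Put
$$Z(W,t)=\Big(\sum_mX_m(t)w_m,\ Y(W,t),\ S(t)\Big)\in\mathbb R^q.$$
The main part of $\dot Z$ is $\bar w=\sum_m\chi_m(t)w_m\in\mathcal S$. Let $g_\infty=(0,0,2D)$, and define
$$\ell_{W,t}(\theta)=\langle\dot Z(W,t),\theta\rangle-\gamma\langle\bar w,\iota\rangle-o(t),\qquad\ell_\infty(\theta)=\langle g_\infty,\theta\rangle-1,$$
$$\Psi_0=\sup_{W,t}\ell_{W,t},\qquad\Psi=\max\{\Psi_0,\ell_\infty\}.$$
All slopes have norm at most $G_0$ and nonnegative main part. Also $\Psi_0(x,0)=\max_i(x_i-\gamma i)$. This proves property 1.

**Step 3: the curve.** Given $x$, let $\nu=x-\gamma\iota$. For each $m$, take $w_m$ from Lemma 3(3) with $\rho=\Lambda\rho_m$. Put
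$$\theta(t)=\frac{(x,0)-Z(W,t)}{1+t}.$$
Lemma 3(3) gives $\langle w'_m,\nu\rangle\le\max\nu-\Lambda\rho_m\langle w'_m,Lw_m\rangle$, with equality for $w'_m=w_m$. Together with (8), this yields
$$(1+t)\,\ell_{W',t'}(\theta(t))\le\max\nu+J(W',t';W,t)\le\max\nu+J(W,t;W,t),\tag{9}$$
with equality throughout at $(W',t')=(W,t)$. Hence $\dot Z(W,t)\in\partial\Psi_0(\theta(t))$.

In the time variable $u=\ln\frac{1+t}{1+\delta}$, we have $d\theta/du=-\dot Z-\theta$. Moreover, $\|Z(W,\delta)\|\le G_0\delta$, so $\|\theta(\delta)-(x,0)\|\le14G_0\delta$.

Since $x$ is $n$-blind, $\nu_i\le\nu_n-\gamma/3$ for $i>n$. Every $w_m$ is therefore supported on $\{1,\dots,n\}$, and $(Lw_m)_i=0$ for $i>n$. If we raise the coordinates $i>n$ of $x$ by $\gamma/3$, then $\max\nu$ is unchanged and the same $W$ remains valid. So the equality case of (9) gives
$$\Psi_0\Big(\theta(t)+\frac{2\mathbf e_n}{1+t}\Big)=\Psi_0(\theta(t)).$$
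As $t\le1$, monotonicity implies $\Psi_0(\theta(t)+\mathbf e_n)=\Psi_0(\theta(t))$.

**Step 4: continuation for all time.** Since $S(1)=6D$ and $\dot S(1)=5D$, (9) gives
$$2\Psi_0(\theta(1))\le13G_0+J_1(W,1;W,1)-30D^2,\qquad2\ell_\infty(\theta(1))=-12D^2-2.$$
We may take the fixed $P$ large enough that $|J_1|\le P$. Then $\ell_\infty(\theta(1))\ge\Psi_0(\theta(1))$. Let $t_*$ be the first time at which $\ell_\infty\ge\Psi_0$ on the curve.

Up to $t_*$, let $\vartheta$ be the curve of Step 3 in the time $u$. Afterwards let $\vartheta'=-g_\infty-\vartheta$, so that $\vartheta$ moves along the segment from $\theta(t_*)$ to $-g_\infty$.

The set $\{\theta:\Psi_0(\theta+\mathbf e_n)\le\ell_\infty(\theta)\}$ is convex and contains $\theta(t_*)$. It also contains $-g_\infty$, because $\dot S\ge5D$ gives
$$\Psi_0(-g_\infty+\mathbf e_n)\le\gamma/6-10D^2\le-4D^2-1.$$
On the whole segment, therefore, $\Psi(\vartheta)=\Psi(\vartheta+\mathbf e_n)=\ell_\infty(\vartheta)$ and $g_\infty\in\partial\Psi(\vartheta)$. ∎

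## Appendix C: Proof of Lemma 2

The set (3) is convex and contains $0$. By (1), it suffices to prove the claim for each gradient $\nabla h_A(\theta_k)$.

This gradient belongs to $\partial\Phi_A(\tilde\theta_k)$, where $\tilde\theta_k=\theta_k-\nabla h_A(\theta_k)/\lambda$ is within $3G_0/\lambda$ of $\theta_k$. Note that $\lambda\ge16$ and $\|\theta_{k+1}\|\le\max\{\|\theta_k\|,3G_0\}$.

**Step 1: three stages.** Let $\mathcal G(\theta)=3G_0(\|\theta\|-8G_0)-\Psi(A^\top\theta)$. It is $4G_0$-Lipschitz, and
$$2G_0\|\theta\|-24G_0^2\le\mathcal G(\theta)\le4G_0\|\theta\|-23G_0^2.$$
If $\|\theta_k\|\le5G_0$, then $\mathcal G\le-3G_0^2$ at this and all later iterates.

Otherwise, the step consists of an inward radial move of length at least $5G_0\eta_k$ that does not pass the origin, plus a move of length at most $G_0\eta_k$. Then $\mathcal G$ decreases by at least $(10-4)G_0^2\eta_k$.

Put $\varepsilon_0=12G_0^2/\lambda$. The iterates thus pass in order through three stages, any of which may be empty.

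1. *$\mathcal G(\theta_k)>\varepsilon_0$.* Only the norm term is active at $\tilde\theta_k$. The gradient equals $3G_0\theta_0/\|\theta_0\|$, which lies in (3). The first iterate after this stage has norm at most $13G_0$, so it equals $b\,\theta_0^\circ$ for some $b\in[0,1]$.
2. *$|\mathcal G(\theta_k)|\le\varepsilon_0$.* The step sizes in this stage sum to at most $C/\lambda$. Its iterates, and the next one, are within $CG_0/\lambda$ of $b\,\theta_0^\circ$. Up to an error $CG_0/\lambda$, each gradient is a convex combination of $3G_0\theta_0/\|\theta_0\|$ and $Ag_k$, with $g_k\in\partial\Psi(A^\top\tilde\theta_k)$.
3. *$\mathcal G(\theta_k)<-\varepsilon_0$.* The gradient is $Ag_k$, with $g_k\in\partial\Psi(A^\top\tilde\theta_k)$.

**Step 2: tracking the flow.** Let $\vartheta$ be the curve of Lemma 1 for the $n$-blind vector $bx$. In stage 2, $A^\top\tilde\theta_k$ is within $CG_0\delta$ of $\vartheta(0)$.

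In stage 3, interpolate the points $A^\top\theta_k$ linearly, giving step $k$ the duration $\eta_k$. Call the resulting curve $\bar\vartheta$. During step $k$ it has velocity $-g_k-A^\top\theta_k$, and it is within $CG_0/\lambda$ of both $A^\top\theta_k$ and $A^\top\tilde\theta_k$. Monotonicity of $\partial\Psi$ gives, almost everywhere,
$$\frac d{du}\|\bar\vartheta-\vartheta\|^2\le\frac{CG_0^2}\lambda-\|\bar\vartheta-\vartheta\|^2.$$
The initial distance is at most $CG_0\delta$, and $\lambda\ge\delta^{-2}$. So the distance remains at most $CG_0\delta$.

**Step 3: the later coordinates.** In stages 2 and 3, $A^\top\tilde\theta_k$ is thus within $CG_0\delta$ of a point at which adding $\mathbf e_n$ does not change $\Psi$. Hence
$$\frac\gamma6\sum_{i=n+1}^K(g_k)_i\le\Psi(A^\top\tilde\theta_k+\mathbf e_n)-\Psi(A^\top\tilde\theta_k)\le CG_0^2\delta.$$
These entries are nonnegative. Deleting them changes $g_k$ by at most $CG_0^2\delta/\gamma$. ∎

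## Appendix D: Proof of Theorem 1

We use two standard facts. First, shifting $\mathbf n$ by a vector $v$ changes its law by a Kullback–Leibler divergence of at most
$$p\|v\|^2/(N\sigma^2).\tag{10}$$
For Laplace noise this follows from $e^{-a}+a-1\le a^2/2$ for $a\ge0$. Second, for any event $\mathcal E$, the data processing inequality gives
$$\mathbb P(\mathcal E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+1}{\ln(1/\mathbb Q(\mathcal E))}.\tag{11}$$

**Step 1: the instance.** Let $K$ be the power of two with $2T_g\le K<4T_g$. Let $M=\lceil C_1\log H\rceil$, where $C_1$ is fixed in Step 3. The constant of the theorem is chosen after $C_1$.

Measure $\theta$ in units of $G/(3G_0\mu)$ and step sizes in units of $1/\mu$. We may then assume $\mu=1$, $G=3G_0$, $\sigma\ge1/H$ and $\lambda\ge\delta^{-2}$.

Take $q$ disjoint blocks of $d=\lfloor p/q\rfloor$ coordinates, so that $p\le2qd$. Column $i$ of $A_l$ is a uniformly random vector with entries $\pm d^{-1/2}$ on block $i$ and zero elsewhere.

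- The first $K$ columns $v_1,\dots,v_K$ are common to all clients.
- The clients are paired, and partners have opposite auxiliary columns.
- All other choices are independent.

Set $h_l=h_{A_l}$. By Hoeffding's inequality, any column $v$ and any fixed $\theta$ satisfy
$$\Pr\{|\langle v,\theta^\circ\rangle|>a\}\le2\exp(-c\,da^2/G_0^2).\tag{12}$$

We bound the error averaged over this instance. We may therefore fix the server's random seed, and we may assume $\hat\theta\in\mathcal B$. Let $\mathbb P$ be the joint law of the instance and the uploads.

**Step 2: the auxiliary columns stay hidden.** Call a starting point $\theta_0$ for client $l$ *bad* if the auxiliary part of $A_l^\top\theta_0^\circ$ has norm greater than $\delta$. Let $\mathcal E_l$ be the event that $l$ ever receives a bad point.

Let $\mathbb Q_l$ be the law obtained by replacing the replies of $l$ and its partner by zero. By (10) and the chain rule,
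$$\mathrm{KL}(\mathbb P\|\mathbb Q_l)\le CT_gG_0^2p/(N\sigma^2).$$
Under $\mathbb Q_l$, the starting points are independent of this pair's auxiliary columns. Since $d$ is large, (12) gives
$$\mathbb Q_l(\mathcal E_l)\le2qT_g\,e^{-cd\delta^2/(qG_0^2)}\le e^{-cd\delta^2/(2qG_0^2)}.$$
By (11),
$$\mathbb P(\mathcal E_l)\le\frac{Cq^2G_0^4T_g}{\delta^2\sigma^2N}+\frac{CqG_0^2}{d\delta^2}\le\delta^2.\tag{13}$$
The last step uses the assumed lower bounds on $N$ and $p$, since $q$, $G_0$, $T_g$, $1/\sigma$ and $1/\delta$ are at most fixed powers of $H$.

**Step 3: one main direction per GI.** Regard $\hat\theta$ as a starting point in GI $T_g+1$. Let $\mathcal E$ be the event that, for some $t\le T_g+1$, a starting point in GI $t$ has $|\langle v_i,\theta_0^\circ\rangle|>\gamma/3$ for some $i\ge t$. Stop the interaction as soon as such a point is chosen.

Define a second stopped process, with law $\mathbb Q$, by changing the replies in GI $t$ as follows.

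- At a bad point, the reply is zero.
- At any other point, take the element of (3), with $n=t$, nearest to the true reply. Round its coefficients $(a,r)$ toward zero, to multiples of $\delta/\sqrt q$.

Lemma 2, (10) and (13) give
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\frac{T_gp}{\sigma^2}\Big(\frac{CG_0^4\delta^2}{\gamma^2}+9G_0^2\delta^2\Big).$$

To bound $\mathbb Q(\mathcal E)$, condition on all noise vectors and auxiliary columns. There are at most $(CG_0\sqrt q/\delta)^{(q+1)NT_g}$ possible lists of rounded coefficients. Run the server with one fixed list. Its starting points in GI $t$ then depend on the main columns only through $v_1,\dots,v_{t-1}$.

By (12) and a union bound over lists, points and indices,
$$\mathbb Q(\mathcal E)\le\Big(\frac{CG_0\sqrt q}\delta\Big)^{(q+1)NT_g}\cdot2NK(T_g+1)\,e^{-cd\gamma^2/G_0^2}\le e^{-cd\gamma^2/(2G_0^2)},$$
where we used $p\ge NH^C$. Now (11) yields
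$$\mathbb P(\mathcal E)\le\frac{CqT_gG_0^6\delta^2}{\gamma^4\sigma^2}+\frac{CG_0^2}{d\gamma^2}.$$
The first term is at most $M^CH^{12}4^{-M}$, which is below $1/4$ for a sufficiently large $C_1$. The second is below $1/4$ by the bound on $p$. Thus $\mathbb P(\mathcal E)\le1/2$.

**Step 4: the error.** Negating all auxiliary blocks exchanges partners and leaves $f$ unchanged. So the unique minimizer $\theta^*$ vanishes on those blocks. Put
$$F(\theta)=\max\{-1,\max_i\langle v_i,\theta\rangle\}+\tfrac12\|\theta\|^2,$$
whose minimizer is $\theta^F=-\frac1K\sum_iv_i$.

On $\mathcal B$ the norm term of $\Phi_A$ is inactive. At points of $\mathcal B$ that vanish on the auxiliary blocks, Lemma 1(1) therefore gives
$$0\le F-f\le\gamma K+\frac{9G_0^2}{2\lambda}\le\frac1{32K}.$$
Hence $F(\theta^*)-F(\theta^F)\le1/(32K)$. By strong convexity, $\|\theta^*-\theta^F\|\le1/(4\sqrt K)$.

Outside $\mathcal E$, at least $K/2$ indices have $|\langle v_i,\hat\theta\rangle|\le\gamma/3$. Therefore
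$$\|\hat\theta-\theta^*\|\ge\Big(\frac1K-\frac\gamma3\Big)\sqrt{\frac K2}-\frac1{4\sqrt K}\ge\frac{0.45}{\sqrt K}.$$
The expected squared error is at least $1/(40T_g)$. In the original units it is at least $G^2/(360\,G_0^2\mu^2T_g)$, and $G_0\le M^C$. ∎

## Appendix E: Proofs of Theorems 2 and 3

**Lower bound of Theorem 2.** Let $h_l(\theta)=-\langle v,\theta\rangle$ for all $l$, where $v$ is uniform on $\{\pm a\}^p$ and $pa^2=\min\{G^2,\sigma^2/(16T_g)\}$. Then $\theta^*=v/\mu$.

Flipping one sign of $v$ moves each reply by at most $2a$. By (10), the divergence between the two transcripts is at most $4T_gpa^2/\sigma^2\le1/4$. By Pinsker's inequality, their total variation distance is below $1/2$. Each sign is thus estimated incorrectly with probability at least $1/4$. The error is at least $pa^2/(4\mu^2)$.

**Upper bound of Theorem 2.** With $E=1$, $\tau=\eta_0$ and a common point $\theta_t\in\mathcal B$, the server obtains an unbiased estimate $g_t$ of $\nabla f(\theta_t)$ with variance $\sigma^2$. Let $\theta_{t+1}$ be the projection of $\theta_t-g_t/(\mu t)$ onto $\mathcal B$, as in [19].

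Put $y_t=\mathbb E\|\theta_t-\theta^*\|^2$ and $Q=(4G^2+\sigma^2)/\mu^2$. Strong convexity gives
$$y_{t+1}\le(1-2/t)y_t+Q/t^2.$$
By induction, $y_{t+1}\le Q/t$. ∎

**Proof of Theorem 3.** We use the following result of Ghadimi and Lan [13]. Let $F$ be $\lambda'$-smooth and $\mu'$-strongly convex on a closed convex set, with initial gap at most $V_0$. Suppose unbiased gradients of variance at most $\sigma^2$ are available. For $\varepsilon<V_0/2$, their multi-stage accelerated method reaches expected gap $\varepsilon$ after
$$O\Big(\sqrt{\lambda'/\mu'}\,\log(V_0/\varepsilon)+\sigma^2/(\mu'\varepsilon)\Big)$$
gradient calls.

For $\tau\le1/\mu$, let
$$F(\theta)=\frac1N\sum_l\min_{\theta'}\Big\{f_l(\theta')+\tfrac1{2\tau}\|\theta-\theta'\|^2\Big\}.$$
This function is $(1/\tau)$-smooth and $(\mu/2)$-strongly convex. On $\mathcal B$ it satisfies $f-2G^2\tau\le F\le f$, so its gap at the origin is at most $V_0=3G^2/\mu$. One GI with proximal clients supplies an unbiased gradient of $F$ with variance $\sigma^2$.

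For a sufficiently large $C$, take
$$\tau=\frac{C\log^2(2T_g)}{\mu T_g^2},\qquad\varepsilon=\frac{G^2}{\mu T_g^2}+\frac{C\sigma^2}{\mu T_g}.$$
If $\tau>1/\mu$ or $\varepsilon\ge V_0/2$, the output $0$ already satisfies the theorem. Otherwise the method on $\mathcal B$ uses at most $T_g$ GIs and gives $\mathbb Ef(\hat\theta)-f(\theta^*)\le\varepsilon+2G^2\tau$. Strong convexity of $f$ completes the proof. ∎
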